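# A Short Convergence Proof for Tikhonov-based Generalized Nash Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** To establish that the double-layer Tikhonov algorithm of Benenati, Ananduta and Grammatico selects an optimal generalized Nash equilibrium, we give a short, self-contained argument. We show that the regularized steps eventually map each neighbourhood of the optimal set into itself, with a margin proportional to the regularization weight. Nonexpansiveness then carries this margin to the whole space. The proof needs neither a prior bound on the iterates nor a case analysis of their behaviour. It also allows inexact sub-problem solutions at every step, so that all inner loops can be finite.

## I. Introduction

In a generalized game, each agent's cost and feasible set depend on the decisions of the others [1]. A monotone game can have a continuum of variational generalized Nash equilibria (v-GNEs), and it is then natural to look for one that minimizes a given convex function. This can be done with the hybrid steepest descent method [2], [3] or with Tikhonov regularization [4].

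Benenati, Ananduta and Grammatico [5] follow the second route and solve each regularized sub-problem by the preconditioned forward-backward (pFB) method of [6]. Their main result [5, Props. 1 and 2] states that the iterates are bounded and that all their limit points are optimal v-GNEs. Its proof delegates the outer layer to [4, Thm. 2], at the price of eventually exact sub-problem solutions. The later analyses in [7], [8] admit errors, but on a bounded domain. The single-layer method of [9] has convergent iterates under an additional geometric condition.

In this paper, we prove the main result of [5] directly. The difficulty is that a non-equilibrium point can have a lower selection cost than every equilibrium, so the distance to the optimal set need not decrease. We avoid tracking its oscillations by applying each step to a *truncated* iterate, which lies in a fixed compact neighbourhood of that set. One limit argument (Appendix C) then gives boundedness and optimality together, and also lifts the exactness requirement noted in [5, Rem. 2]. We assume that the regularization weights vanish. This condition is missing from the statement in [5], which is false without it (Remark 1). Section IV compares our proof with earlier ones.

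*Notation.* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|x\|_\Phi^2=\langle x,\Phi x\rangle$ for $\Phi\succ0$. For a matrix, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the spectral norm, the largest absolute column sum and the largest absolute row sum.

*Operator theory.* A closed convex set $K$ has normal cone $\mathrm N_K$ and projection $\operatorname{proj}_K=(\mathrm{Id}+\mathrm N_K)^{-1}$. An operator $\mathcal T$ is *$\mu$-strongly monotone* if $\langle v-v',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $v\in\mathcal T(x)$ and $v'\in\mathcal T(x')$, where $\mu>0$. It is *monotone* if this holds with $\mu=0$.

*Variational inequalities (VIs).* For a non-empty closed convex set $K$ and a continuous map $\mathcal T$, let
$$\mathrm{SOL}(K,\mathcal T):=\{z\in K\mid \langle\mathcal T(z),y-z\rangle\ge0\ \ \forall y\in K\}.$$
This set is closed. It is non-empty if $K$ is compact, convex if $\mathcal T$ is monotone, and a singleton if $\mathcal T$ is strongly monotone [10, Cor. 2.2.5, Thms. 2.3.5 and 2.3.3]. Otherwise, the proof of the main result uses only Lagrange multipliers and the theorems of Gershgorin and Banach.

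## II. Equilibrium selection via regularized variational inequalities

We recall the setting of [5]. Each of $N\ge2$ agents minimizes a cost $J_i(x_i,x_{-i})$ over $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$, subject to the shared constraint $\sum_iA_ix_i\le\sum_ib_i$ in $\mathbb R^m$. Let $\mathcal X=\prod_i\mathcal X_i$, and let $\Gamma$ be the set of points of $\mathcal X$ that satisfy this constraint.

**Assumption 1.** Every $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** The sets $\mathcal X_i$ are compact and convex, $\Gamma\neq\varnothing$, and Slater's condition holds.

**Assumption 3.** The map $F:=\operatorname{col}(\nabla_{x_i}J_i)_i$ is monotone and $L_F$-Lipschitz.

The agents communicate over a connected undirected graph with neighbour sets $\mathcal N_i$ and Laplacian $\mathcal L$. Let $\bar{\mathcal L}=\mathcal L\otimes I_m$, $A=\operatorname{diag}(A_i)_i$ and $b=\operatorname{col}(b_i)_i$. For $\omega=(x,\lambda,\nu)$ in $\Omega:=\mathcal X\times\mathbb R_{\ge0}^{Nm}\times\mathbb R^{Nm}$, define
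$$
\mathcal B(\omega)=\begin{bmatrix}F(x)\\ \bar{\mathcal L}\lambda\\0\end{bmatrix},\qquad
\mathcal C(\omega)=\begin{bmatrix}A^\top\lambda\\ b-Ax-\bar{\mathcal L}\nu\\ \bar{\mathcal L}\lambda\end{bmatrix},\qquad \mathcal M=\mathcal B+\mathcal C. \tag{1}
$$
These operators are continuous. They are monotone because $\bar{\mathcal L}\succcurlyeq0$ and the linear part of $\mathcal C$ is skew-symmetric. The set $\mathcal Z:=\mathrm{SOL}(\Omega,\mathcal M)$ consists of the extended Karush-Kuhn-Tucker points, whose $x$-components are v-GNEs [6, Thm. 2]. The goal is to find a point of
$$\mathcal S:=\operatorname*{argmin}_{\omega\in\mathcal Z}\phi(\omega). \tag{2}$$

**Assumption 4.** The function $\phi$ is convex, coercive and differentiable, and $\nabla\phi$ is $L_{\nabla\phi}$-Lipschitz.

**Lemma 1.** *Under Assumptions 1–4, $\mathcal S$ is non-empty and compact, and $\mathcal S=\mathrm{SOL}(\mathcal Z,\nabla\phi)$.*

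We write $\phi^*$ for the minimum in (2) and $d(w)$ for the distance from $w$ to $\mathcal S$.

**Assumption 5.** The parameters $\alpha>0$, $\gamma_k>0$ and $\varepsilon_k\ge0$ satisfy $\gamma_k\to0$, $\sum_k\gamma_k=\infty$ and $\varepsilon_k/\gamma_k\to0$.

The last condition includes the case of [5], where $\varepsilon_k=0$ for large $k$.

For any $w$, not necessarily in $\Omega$, the operator $\mathcal M+\gamma_k\nabla\phi+\alpha(\mathrm{Id}-w)$ is strongly monotone. Hence exactly one point $z=:\mathcal R_k(w)$ of $\Omega$ satisfies
$$\langle\mathcal M(z)+\gamma_k\nabla\phi(z)+\alpha(z-w),\,y-z\rangle\ge0\qquad\forall y\in\Omega. \tag{3}$$

**Lemma 2.** *Under Assumptions 1–5, let $z=\mathcal R_k(w)$ and $z'=\mathcal R_k(w')$. Then $\|z-z'\|\le\|w-w'\|$, and*
$$\|z-w\|^2+\tfrac{2\gamma_k}{\alpha}\big(\phi(z)-\phi^*\big)\le d(w)^2-d(z)^2. \tag{4}$$

These two standard properties suffice for the convergence of the outer layer.

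**Proposition 1.** *Under Assumptions 1–5, let $(\omega^{(k)})_{k\in\mathbb N}$ satisfy*
$$\|\omega^{(k+1)}-\mathcal R_k(\omega^{(k)})\|\le\varepsilon_k\qquad\forall k. \tag{5}$$
*Then $d(\omega^{(k)})\to0$. In particular, the sequence is bounded and all its limit points belong to $\mathcal S$.*

**Remark 1.** The condition $\gamma_k\to0$ holds in the simulations of [5], but is not listed in [5, Assumption 5]. It cannot be dropped. Take $N=2$, $\mathcal X_i=[-1,1]$, $J_i=x_i^2/2$, $A_i=b_i=1$, $\phi(\omega)=\frac12\|\omega-(\mathbf 1,0,0)\|^2$, $\gamma_k=1$ and $\varepsilon_k=0$. At $\omega=(\frac12\mathbf 1,0,0)$ we have $(\mathcal M+\nabla\phi)(\omega)=(0,\frac12\mathbf 1,0)$. Thus $\mathcal R_k(\omega)=\omega$ for all $k$, although $\omega\notin\mathcal Z$.

The boundedness claim of [5] does hold without this condition. Once $\varepsilon_k=0$, (4) shows that every step either does not increase $d$ or lands in the bounded set $\{\phi\le\phi^*\}$.

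## III. Semi-decentralized solution of the sub-problems

It remains to show that the inner layer achieves (5). The operator
$$G_k:=\mathcal B+\gamma_k\nabla\phi+\alpha(\mathrm{Id}-\omega^{(k)})$$
is $\alpha$-strongly monotone. Since $\|\bar{\mathcal L}\|\le2\max_i|\mathcal N_i|$, it is Lipschitz with constant
$$L_G:=\max\{L_F,\,2\max_i|\mathcal N_i|\}+L_{\nabla\phi}\sup_k\gamma_k+\alpha.$$

**Assumption 6.** Let $r_i^x=\|A_i\|_1$, $r_i^\lambda=\|A_i\|_\infty+2|\mathcal N_i|$ and $r_i^\nu=2|\mathcal N_i|$, and let $r$ be the largest of these numbers. For some $\delta>\max\{L_G^2/\alpha,2r\}$, the step sizes satisfy
$$\rho_i^{-1}\in[\delta+r_i^x,\,2\delta-r_i^x],\quad \tau_i^{-1}\in[\delta+r_i^\lambda,\,2\delta-r_i^\lambda],\quad \sigma_i^{-1}\in[\delta+r_i^\nu,\,2\delta-r_i^\nu].$$

Collect the step sizes in diagonal matrices $\rho,\tau,\sigma$, and set
$$
\Phi=\begin{bmatrix}\rho^{-1}&-A^\top&0\\-A&\tau^{-1}&-\bar{\mathcal L}\\0&-\bar{\mathcal L}&\sigma^{-1}\end{bmatrix},\qquad
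\beta=1+\frac{L_G^2}{\delta^2}-\frac{2\alpha}{\|\Phi\|}.
$$
The pFB step $y^+=\mathcal T_k(y)$ is defined by
$$\Phi(y-y^+)-G_k(y)\in(\mathrm N_\Omega+\mathcal C)(y^+). \tag{6}$$
Write $y=(x,\lambda,\nu)$ and $G_k(y)=(g^x,g^\lambda,g^\nu)$. The three block rows of (6) are equivalent to
$$
\begin{aligned}
x^+&=\operatorname{proj}_{\mathcal X}\big[x-\rho(g^x+A^\top\lambda)\big],\\
\nu^+&=\nu-\sigma(g^\nu+\bar{\mathcal L}\lambda),\\
\lambda^+&=\operatorname{proj}_{\mathbb R^{Nm}_{\ge0}}\big[\lambda-\tau\big(g^\lambda+b-A(2x^+-x)-\bar{\mathcal L}(2\nu^+-\nu)\big)\big].
\end{aligned} \tag{7}
$$
Thus $\mathcal T_k:\Omega\to\Omega$ is well defined.

**Lemma 3.** *Under Assumptions 1–6, $\delta I\preccurlyeq\Phi\preccurlyeq2\delta I$ and $0\le\beta<1$. The map $\mathcal T_k$ is a $\sqrt\beta$-contraction for $\|\cdot\|_\Phi$, and its iterates converge linearly to its fixed point $\mathcal R_k(\omega^{(k)})$.*

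> **Algorithm 1** (from [5]). Choose $\omega^{(0)}\in\Omega$. For $k=0,1,\dots$:
>
> 1. Set $y^{(0)}=\omega^{(k)}$.
> 2. The agents compute their blocks of $y^{(t+1)}=\mathcal T_k(y^{(t)})$ by (7), with $\nabla\phi$ supplied by a coordinator, until
> $$\|y^{(t+1)}-y^{(t)}\|_\Phi\le(1-\beta)\varepsilon_k. \tag{8}$$
> 3. Set $\omega^{(k+1)}=y^{(t+1)}$. If $\varepsilon_k=0$ and (8) never holds, $\omega^{(k+1)}$ is understood as $\lim_t y^{(t)}$.

**Proposition 2.** *Under Assumptions 1–6, the iterates of Algorithm 1 satisfy (5), and every inner loop with $\varepsilon_k>0$ is finite. Consequently, the iterates are bounded and all their limit points solve (2).*

For example, $\gamma_k=(k+1)^{-1}$ and $\varepsilon_k=\gamma_k^2$ give a convergent method whose inner loops all terminate.

**Remark 2.** We have corrected three misprints of [5].

- The term $\bar{\mathcal L}\lambda$ in $\mathcal B$ has a plus sign, as monotonicity requires.
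- The constant $r_i^\lambda$ uses the row sums of $A_i$, as Gershgorin's theorem requires.
- The regularization terms in the dual update are those obtained from (6), the operator that the algorithm in [5] is stated to expand.

Also, the auxiliary estimate [5, Eq. (13)] treats $\beta$, rather than $\sqrt\beta$, as the contraction factor. We do not use that estimate, and Appendix E shows that the test (8) is valid unchanged.

## IV. Connection and comparison with earlier convergence proofs

The use of $d^2$ as a Lyapunov function, with inequalities such as (4), appears in the work of Cabot [11] and Solodov [12] on hierarchical minimization. Facchinei, Pang, Scutari and Lampariello [4] developed this approach for VI constraints. The idea of securing a uniform decrease of distance outside a neighbourhood of a target set underlies the shrinking mappings of Ogura and Yamada [2], [13]. In particular, [13] treats nonexpansive maps with a bounded fixed point set in finite dimensions. Here $\mathcal Z$ is unbounded, so we apply this idea to $\mathcal S$, with a decrease of order $\gamma_k$. Lemma 1 follows the construction in [6], and Lemma 3 is the usual forward-backward estimate, as in [5].

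The simplification lies in Proposition 1. The proofs in [4] and [7, Thm. 9] follow the actual iterates and distinguish cases according to the sign pattern of the selection term along the sequence. They also carry the errors through the squared distance, which multiplies them by quantities that depend on the iterates. This is where a bounded domain or eventual exactness is needed (Table I).

In Appendix C, inequality (4) is applied only to exact steps from a compact set. The actual iterates and their errors enter through one triangle inequality.

| | [5], via [4, Thm. 2] | [7, Thm. 9] | This paper |
|---|---|---|---|
| Unbounded domain | yes | no | yes |
| Errors $\varepsilon_k$ | eventually $0$ | $o(\gamma_k)$ | $o(\gamma_k)$ |
| Cases on sign patterns | yes | yes | no |

*Table I: Convergence proofs for the outer layer. The hemivariational problems of [4] and the infinite-dimensional setting of [7] are outside our scope.*

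The argument does not depend on coercivity or on the gradient structure. Recall that a monotone map $H$ is *monotone-plus* if $\langle H(u)-H(p),u-p\rangle=0$ implies $H(u)=H(p)$.

**Remark 3.** Proposition 1 remains true with $\nabla\phi$ replaced by any continuous monotone-plus map $H$, provided that $\mathcal S:=\mathrm{SOL}(\mathcal Z,H)$ is non-empty and bounded (Appendix F). The additional bounded-set hypothesis of [4, Thm. 2], which [5] checks by coercivity, is not needed.

## V. Conclusion

The convergence of Tikhonov-based equilibrium selection follows from nonexpansiveness and one compactness argument near the optimal set. The resulting margin absorbs errors of order $o(\gamma_k)$. The algorithm of [5] can therefore be run with finite inner loops throughout, although its dual and auxiliary variables range over unbounded sets.

## Appendix

### A. Proof of Lemma 1

Since $\Gamma$ is compact and convex, there is $x\in\mathrm{SOL}(\Gamma,F)$. This point minimizes the linear function $\langle F(x),\cdot\rangle$ on $\Gamma$. Let $s=\sum_i(b_i-A_ix_i)\ge0$. Slater's condition yields a multiplier $\mu\ge0$ [14, Sec. 28] such that, with $\lambda=\mathbf 1\otimes\mu$,
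$$0\in F(x)+A^\top\lambda+\mathrm N_{\mathcal X}(x),\qquad\langle\mu,s\rangle=0.$$
The blocks of $b-Ax-\mathbf 1\otimes s/N$ sum to zero. As the graph is connected, this vector equals $\bar{\mathcal L}\nu$ for some $\nu$. The second block of $\mathcal M(x,\lambda,\nu)$ is then $\mathbf 1\otimes s/N$, which is non-negative and orthogonal to $\lambda$. The third block is zero. Hence $(x,\lambda,\nu)\in\mathcal Z$.

Thus $\mathcal Z$ is non-empty, closed and convex. Coercivity makes $\mathcal S$ non-empty and compact, and $\mathcal S=\mathrm{SOL}(\mathcal Z,\nabla\phi)$ is the optimality condition of the convex problem (2). ∎

### B. Proof of Lemma 2

Write (3) for $z$ with $y=z'$ and for $z'$ with $y=z$, and add. Monotonicity of $\mathcal M+\gamma_k\nabla\phi$ gives $\|z-z'\|^2\le\langle w-w',z-z'\rangle$, which proves the first claim.

Next, let $p\in\mathcal S$ be nearest to $w$. We have
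$$\langle\mathcal M(z),p-z\rangle\le\langle\mathcal M(p),p-z\rangle\le0,\qquad\langle\nabla\phi(z),p-z\rangle\le\phi^*-\phi(z).$$
Hence (3) with $y=p$ gives
$$\tfrac{2\gamma_k}{\alpha}\big(\phi(z)-\phi^*\big)\le2\langle z-w,p-z\rangle=d(w)^2-\|z-w\|^2-\|z-p\|^2.$$
Since $\|z-p\|\ge d(z)$, (4) follows. ∎

### C. Proof of Proposition 1

Fix $\eta>0$ and write $d_k=d(\omega^{(k)})$. Obtain $u_k$ by moving $\omega^{(k)}$ a distance $\max\{d_k-\eta,0\}$ towards its nearest point in $\mathcal S$. Then $u_k$ lies in the compact set $\{d\le\eta\}$. Let $z_k=\mathcal R_k(u_k)$. We claim that, for some $c>0$,
$$d(z_k)\le\eta-c\gamma_k\qquad\text{for all large }k. \tag{9}$$

Otherwise, along a subsequence, $u_k\to u$ and $\eta-d(z_k)\le c_k\gamma_k$ with $c_k\to0$. By (4),
$$\|z_k-u_k\|^2+\tfrac{2\gamma_k}{\alpha}\big(\phi(z_k)-\phi^*\big)\le\eta^2-d(z_k)^2\le2\eta\big(\eta-d(z_k)\big)\le2\eta c_k\gamma_k. \tag{10}$$
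Since $\phi$ is bounded below and $\gamma_k\to0$, this gives $z_k\to u$. Passing to the limit in (3) shows that $u\in\mathcal Z$. Dividing (10) by $\gamma_k$ shows that $\phi(u)\le\phi^*$. So $u\in\mathcal S$, whereas $d(u)=\lim d(z_k)\ge\eta$. This contradiction proves (9).

By (5) and nonexpansiveness, $\|\omega^{(k+1)}-z_k\|\le\varepsilon_k+\max\{d_k-\eta,0\}$. Since eventually $\varepsilon_k\le c\gamma_k/2$, (9) yields
$$d_{k+1}\le\max\{d_k,\eta\}-\tfrac c2\gamma_k\qquad\text{for all large }k. \tag{11}$$
As $\sum_k\gamma_k=\infty$, we must have $d_k\le\eta$ at some index from which (11) holds. By (11), the same is true at every later index. Since $\eta$ was arbitrary, $d_k\to0$. The remaining claims follow because $\mathcal S$ is compact. ∎

### D. Proof of Lemma 3

The numbers $r_i^x,r_i^\lambda,r_i^\nu$ bound the off-diagonal absolute row sums of the symmetric matrix $\Phi$. Gershgorin's theorem therefore places its spectrum in $[\delta,2\delta]$. Hence $L_G^2/\delta^2<\alpha/\delta\le2\alpha/\|\Phi\|$, that is, $\beta<1$.

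For $y,y'\in\Omega$, let $e=y-y'$, $e^+=\mathcal T_k(y)-\mathcal T_k(y')$ and $g=G_k(y)-G_k(y')$. By (6) and the monotonicity of $\mathrm N_\Omega+\mathcal C$, we have $\|e^+\|_\Phi^2\le\langle e-\Phi^{-1}g,\Phi e^+\rangle$. The Cauchy–Schwarz inequality then gives
$$\|e^+\|_\Phi^2\le\|e-\Phi^{-1}g\|_\Phi^2\le\|e\|_\Phi^2-2\alpha\|e\|^2+\tfrac{L_G^2}{\delta}\|e\|^2\le\beta\|e\|_\Phi^2.$$
So $\beta\ge0$, and Banach's theorem applies. For $y^+=y$, inclusion (6) is exactly (3) with $w=\omega^{(k)}$, which identifies the fixed point. ∎

### E. Proof of Proposition 2

The inner iterates converge to $z=\mathcal R_k(\omega^{(k)})$. So if (8) never holds, then $\varepsilon_k=0$ and $\omega^{(k+1)}=z$.

Suppose that (8) holds, and let $q=\sqrt\beta$. By Lemma 3,
$$\|y^{(t+1)}-z\|_\Phi\le q\|y^{(t)}-y^{(t+1)}\|_\Phi+q\|y^{(t+1)}-z\|_\Phi.$$
Therefore
$$\sqrt\delta\,\|y^{(t+1)}-z\|\le\|y^{(t+1)}-z\|_\Phi\le\frac{q(1-q^2)}{1-q}\,\varepsilon_k\le2\varepsilon_k.$$
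Every agent has a neighbour, so $\delta>2r\ge4$. This proves (5), and Proposition 1 applies. ∎

### F. Proof of Remark 3

Appendix B gives (4) with $\langle H(z),z-p\rangle$ in place of $\phi(z)-\phi^*$. In Appendix C, only the deduction of $u\in\mathcal S$ from (10) changes.

Let $p_k$ be a point of the compact set $\mathcal S$ nearest to $u_k$, and refine the subsequence so that $p_k\to p$. By monotonicity,
$$\langle H(z_k),z_k-p_k\rangle\ge\langle H(p_k),z_k-p_k\rangle\ge-\big(\eta+\|z_k-u_k\|\big)\max_{\mathcal S}\|H\|.$$
So (10) still forces $z_k\to u$, and $u\in\mathcal Z$ as before. Dividing (10) by $\gamma_k$ and using $p\in\mathcal S$, we obtain
$$\langle H(u),u-p\rangle\le0\le\langle H(p),u-p\rangle.$$
By monotonicity both inner products vanish, and so $H(u)=H(p)$. Thus $\langle H(u),y-u\rangle=\langle H(p),y-p\rangle\ge0$ for all $y\in\mathcal Z$, that is, $u\in\mathcal S$. ∎
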